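\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{When Sorting Implies Global Uniqueness:\\ Two-Good Economies with Many Patience Types beyond HARA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-good exchange economies with smooth preferences and normal goods, in which tastes differ only through a patience factor that rescales a common marginal rate of substitution. An economy is sorted if the endowment of the first good rises weakly with patience and that of the second falls weakly. \citet{LM2026} show that sorted economies with a common HARA utility have a unique equilibrium. We find all preferences in our class with this property. Uniqueness holds in every sorted economy with positive endowments and finitely many types if and only if the marginal rate of substitution satisfies one explicit inequality between pairs of bundles. Corner solutions are allowed, and for additive utility so are zero endowments of either good.

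The inequality holds for HARA utility and for all homothetic preferences in the class. With CRRA utility of curvature $\gamma>2$ and a common uninsurable risk on future income, it holds exactly when the worst outcome, assumed to be an atom, has probability at least $(1-2/\gamma)^{2\gamma}$. It fails for some utilities with decreasing absolute risk aversion. For two types with a common period utility and positive endowments, the same inequality gives uniqueness over any finite horizon, provided autarky interest rates fall with patience. With three types and three dates this extension fails for every CRRA utility with $\gamma>2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A two-date exchange economy predicts an interest rate only if its equilibrium is unique. When agents are reluctant to substitute across dates, a higher rate can make lenders lend less, and several rates may clear the market. One way to exclude this is to restrict who owns what. This paper asks for which preferences a simple restriction of that kind, the sorting of endowments by patience, is enough.

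The question goes back to \citet{GW2018}, whose types maximize $u(x)+\beta_i u(y)$. They prove uniqueness in two cases. In the first, $u$ has nonincreasing absolute risk aversion (DARA) and endowments are identical. In the second, $u$ is CRRA and the endowments $(e_i,f_i)$ are sorted:
\begin{equation}\label{eq:sorted}
\beta_1<\cdots<\beta_I,\qquad e_1\le\cdots\le e_I,\qquad f_1\ge\cdots\ge f_I .
\end{equation}
For HARA utility with curvature $\gamma>1$, \citet{LM2022} allow arbitrary endowments when $\gamma\le I/(I-1)$, and \citet{LM2024} study two sorted types at higher curvature. The result closest to ours is the main theorem of \citet{LM2026}: condition \eqref{eq:sorted} gives uniqueness for any number of types when $u'(z)$ is proportional to $(z+h)^{-\gamma}$, with $h\ge0$ and $\gamma>1$. Its proof rests on the closed form of HARA demand.

Other sufficient conditions are of a different nature. \citet{Won2023} bounds the endowment ratios of CRRA consumers, and \citet{Gimenez2022} restricts the offer curves of two consumers. For CES economies with many goods, \citet{CMPV2005} bound the elasticity of substitution from below, and \citet{CaoWang2026} trade it off against the dispersion of tastes and endowments. See \citet{TW2024} for a survey. These results do not say whether sorting works for all DARA utilities, for HARA alone, or for some other class. We identify the class.

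\medskip
\noindent\textbf{Main contribution.}
Let type $i$ have marginal rate of substitution $M(x,y)/\beta_i$, where $M$ is smooth and $M_x<0<M_y$. Utility need not be additive. Put
\[
K=-\frac{M_x}{M_y},\qquad \eps_1=-\frac{M}{xM_x},\qquad \eps_2=\frac{M}{yM_y}.
\]
Here $K$ is the slope of the income-expansion path. For additive utility, $\eps_1$ and $\eps_2$ are the reciprocals of relative risk aversion at the two dates. Theorem~\ref{thm:main} states that all sorted economies with positive endowments have a unique equilibrium if and only if
\begin{equation}\label{eq:intro}
\frac{K(\hat c)}{K(c)}+2\sqrt{\frac{K(\hat c)}{K(c)}\,\eps_1(c)\,\eps_2(\hat c)}+\eps_1(c)+\eps_2(\hat c)\ \ge\ 1
\end{equation}
for all positive bundles $c,\hat c$ with $M(\hat c)\ge M(c)$. We call this the \emph{slope condition}. It involves no prices, endowments or population weights. If it fails at one pair of bundles, some sorted economy has at least three equilibria.

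Under HARA the first term of \eqref{eq:intro} is already at least one. The theorem of \citet{LM2026} follows, now including the case in which nonnegativity constraints bind. The remaining terms measure how far preferences may depart from HARA. For additive utility they lead to three further results.
\begin{enumerate}[label=(\roman*)]
\item If relative risk aversion is bounded above, sorting works on an explicit infinite-dimensional neighborhood of HARA, with an optimal constant. If it is bounded below by a number greater than two, sorting works only when marginal utility is a power function up to bounded factors (Proposition~\ref{prop:distortion}).
\item Under CRRA utility with $\gamma>2$ and an uninsurable income risk whose worst outcome has probability $q>0$, sorting works if and only if $q\ge(1-2/\gamma)^{2\gamma}$ (Corollary~\ref{cor:risk}).
\item DARA and sorting together do not imply uniqueness (Corollary~\ref{cor:dara}). Thus the preferences of the first theorem of \citet{GW2018} cannot be combined with the endowments of the second.
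\end{enumerate}
We also go beyond two goods. With two types, a common period utility, positive endowments and autarky interest rates that fall with patience, the slope condition gives uniqueness for any finite number of dates (Theorem~\ref{thm:dates}). This is false for three types and three dates (Proposition~\ref{prop:three}).

The proof compares one lender with one borrower, and it uses three known ideas. Ranking the income effects of buyers and sellers is the approach of \citet{GW2018}. The elasticity comparison for a single pair is the Marshall--Lerner condition of trade theory \citep{Lerner1944}. The passage from pairs to the market is a strict form of the signed-ratio argument of \citet{QS2012}. What we add is the exact evaluation of the worst pair, the proof that a sorted economy realizes it, and the treatment of corners and equality cases.

\medskip
\noindent\textbf{Organization.}
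Section~\ref{sec:model} sets up the model and computes the elasticities of net trades. Section~\ref{sec:ratio} gives the aggregation step. Section~\ref{sec:sorting} contains the characterization and its applications, and Section~\ref{sec:dates} treats longer horizons. Sections~\ref{sec:econ} and~\ref{sec:conclusion} interpret the condition and state what remains open.

\section{The economy and individual net trades}\label{sec:model}

\subsection{Primitives}

Let $\Omega=\R^2_+\setminus\{0\}$ and let $M:\Omega\to[0,\infty]$ be continuous. On $\R^2_{++}$ we assume that $M$ is finite, positive and $C^1$, with
\[
M_x<0<M_y .
\]
These signs say that both goods are normal. By continuity, $M$ is nonincreasing in $x$ and nondecreasing in $y$ on all of $\Omega$. Hence $M>0$ when $y>0$, and $M<\infty$ when $x>0$.

A \emph{preference family} assigns to each $\beta>0$ a continuous utility $U_\beta:\R^2_+\to[-\infty,\infty)$. On $\R^2_{++}$ this utility is finite and $C^1$, has positive partial derivatives, and satisfies
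\[
\frac{\partial_xU_\beta}{\partial_yU_\beta}=\frac{M}{\beta}.
\]
On $\R^2_{++}$ define
\begin{equation}\label{eq:defs}
T_1=-\frac{M}{M_x},\qquad T_2=\frac{M}{M_y},\qquad K=\frac{T_2}{T_1},\qquad \eps_1=\frac{T_1}{x},\qquad \eps_2=\frac{T_2}{y}.
\end{equation}

The family is \emph{additive} if $U_\beta(x,y)=u(x)+\beta v(y)$, where $u,v\in C^2(0,\infty)$ have positive first and negative second derivatives, and values at zero are defined as limits. No Inada condition is imposed. In this case $M=u'(x)/v'(y)$, $T_1=T_u(x)$ and $T_2=T_v(y)$, where $T_u=-u'/u''$ is risk tolerance. Relative risk aversion is $R_u(z)=z/T_u(z)$, so that $\eps_1=1/R_u(x)$ and $\eps_2=1/R_v(y)$.

An \emph{economy} has finitely many types $i=1,\dots,I$. Type $i$ has mass $n_i>0$, utility $U_{\beta_i}$ and endowment $(e_i,f_i)\in\Omega$. (A type that owns nothing does not trade and can be dropped.) Both aggregate endowments are positive. We say that \emph{endowments are positive} if $e_i,f_i>0$ for all $i$.

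At the price $p>0$ of the first good, type $i$ chooses $(x_i(p),y_i(p))\in\R^2_+$ to maximize utility subject to $px+y\le pe_i+f_i$. An \emph{equilibrium price} is a zero of
\[
Z(p)=\sum_i n_i\bigl(x_i(p)-e_i\bigr).
\]
Type $i$ \emph{lends} if $x_i<e_i$ and \emph{borrows} if $x_i>e_i$. Its \emph{autarky price} is
\[
\pi_i=M(e_i,f_i)/\beta_i\in[0,\infty].
\]

\subsection{Individual demand}

We omit the type index in the next lemma.

\begin{lemma}[Demand]\label{lem:demand}
Demand is the unique point of the budget line such that
\begin{equation}\label{eq:kkt}
x>0\ \Rightarrow\ M(x,y)\ge p\beta,\qquad y>0\ \Rightarrow\ M(x,y)\le p\beta .
\end{equation}
It is continuous in $(p,\beta,e,f)$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item The type lends if and only if $e>0$ and $p>\pi$. It borrows if and only if $f>0$ and $p<\pi$.
\item Where it lends, $y(p)$ is strictly increasing. Where it borrows, $x(p)$ is strictly decreasing.
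\item If $f>0$, then $x(p)\to\infty$ as $p\to0$. If $e>0$, then $y(p)\to\infty$ as $p\to\infty$.
\end{enumerate}
In every economy, $Z$ is positive for small $p$ and negative for large $p$.
\end{lemma}

\begin{proof}
The budget constraint binds. Parametrize the budget line by $x$. Along it $M$ is strictly decreasing, and the derivative of utility has the sign of $M-p\beta$. So the maximizer is unique and is characterized by \eqref{eq:kkt}. The endowment lies on the line, which gives (i). Demand is locally bounded and \eqref{eq:kkt} is preserved under limits, so demand is continuous.

For (ii), take $p<\bar p$, with demands $(x,y)$ and $(\bar x,\bar y)$. If the type lends at both prices and $\bar y\le y$, the budget equations give $\bar x>x$. If it borrows at both and $\bar x\ge x$, they give $\bar y<y$. In either case $\bar x\ge x$, $\bar y\le y$, $\bar x>0$ and $y>0$. Then
\[
\bar p\beta\le M(\bar x,\bar y)\le M(x,y)\le p\beta,
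\]
a contradiction.

For (iii), suppose that $f>0$ and that $x(p)$ stays bounded along a sequence $p\to0$. A subsequence of the demands converges to some $(x_0,f)$, and \eqref{eq:kkt} gives $M(x_0,f)=0$, which is impossible. Similarly, if $e>0$ and $y(p)$ stays bounded along a sequence $p\to\infty$, then $M(e,y_0)=\infty$ for some $y_0$, which is also impossible.

The last claim follows from (iii), the nonnegativity of demand, and the identity $pZ(p)=-\sum_i n_i(y_i(p)-f_i)$.
\end{proof}

\subsection{The elasticity of lending relative to borrowing}

Let $c=(x,y)$ and $\hat c=(\hat x,\hat y)$ be positive bundles. Whenever such a pair is given, we abbreviate
\[
k=K(c),\qquad \hat k=K(\hat c),\qquad \rho=\sqrt{\hat k/k},\qquad \eps_1=\eps_1(c),\qquad \eps_2=\eps_2(\hat c).
\]
Define
\begin{align}
\Gamma(c,\hat c)&=\rho^2+2\rho\sqrt{\eps_1\eps_2}+\eps_1+\eps_2-1,\label{eq:Gamma}\\
G(p;c,\hat c)&=1-\frac{k}{p+k}(1-\eps_1)-\frac{p}{p+\hat k}(1-\eps_2).\label{eq:G}
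\end{align}

\begin{lemma}[Relative elasticity]\label{lem:elasticity}
For all $p>0$,
\begin{equation}\label{eq:square}
(p+k)(p+\hat k)\,G(p;c,\hat c)=\Bigl(p\sqrt{\eps_2}-\sqrt{\eps_1k\hat k}\Bigr)^2+pk\,\Gamma(c,\hat c).
\end{equation}
Suppose that at the price $p$ type $i$ borrows and demands $c\in\R^2_{++}$, while type $j$ lends and demands $\hat c\in\R^2_{++}$. Then
\begin{equation}\label{eq:elasticity}
\frac{d}{d\log p}\,\log\frac{e_j-x_j(p)}{x_i(p)-e_i}\ \ge\ G(p;c,\hat c),
\end{equation}
with equality if and only if $e_i=f_j=0$.
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:square} expand to
\[
\eps_2p^2+\bigl[\hat k+(\eps_1+\eps_2-1)k\bigr]p+\eps_1k\hat k .
\]

An interior demand solves $M(x,y)=p\beta$ and $px+y=pe+f$. It is $C^1$ in $p$ by the implicit function theorem. With a dot for $d/d\log p$,
\[
-\frac{\dot x}{T_1}+\frac{\dot y}{T_2}=1,\qquad p\dot x+\dot y=p(e-x),
\qquad\text{so}\qquad
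\dot x=\frac{p(e-x)-T_2}{p+K}.
\]
Use $T_2=KT_1$ for the borrower and $p(e_j-\hat x)=\hat y-f_j$ for the lender. This gives
\[
\frac{\dot x_i}{x_i-e_i}=-1+\frac{k}{p+k}\Bigl(1-\frac{T_1(c)}{x-e_i}\Bigr),
\qquad
\frac{-\dot x_j}{e_j-x_j}=-\frac{p}{p+\hat k}\Bigl(1-\frac{T_2(\hat c)}{\hat y-f_j}\Bigr).
\]
The left side of \eqref{eq:elasticity} is the second expression minus the first. Finally, $T_1(c)/(x-e_i)\ge\eps_1$, with equality exactly when $e_i=0$, and $T_2(\hat c)/(\hat y-f_j)\ge\eps_2$, with equality exactly when $f_j=0$.
\end{proof}

\section{A net-trade ratio criterion for uniqueness}\label{sec:ratio}

The following lemma is a strict version of the aggregation principle of \citet{QS2012}. We include the proof, and we shall apply the lemma first across types and then across dates.

\begin{lemma}[Monotone ratios imply a single crossing]\label{lem:crossing}
Let $z_1,\dots,z_m$ be real functions on $(0,\infty)$ with at most one common zero. Assume:
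\begin{enumerate}[label=\textup{(\roman*)}]
\item for all $i$ and $p<\bar p$, $z_i(p)<0$ implies $z_i(\bar p)<0$, and $z_i(\bar p)>0$ implies $z_i(p)>0$;
\item $-z_j/z_i$ is strictly increasing on every interval on which $z_j<0<z_i$.
\end{enumerate}
Then $S=\sum_i z_i$ has at most one zero. If it has one, $S$ is positive to its left and negative to its right.
\end{lemma}

\begin{proof}
It suffices to show that $S(p)\le0$ implies $S(\bar p)<0$ for $\bar p>p$. Write $S=B-L$, where $B=\sum_i\max\{z_i,0\}$ and $L=\sum_i\max\{-z_i,0\}$. Thus $B(p)\le L(p)$.

Suppose first that $B(\bar p)=0$. If also $L(\bar p)=0$, then $L(p)=0$ by (i), and so $B(p)=0$. This gives two common zeros. Hence $L(\bar p)>0$ and $S(\bar p)<0$.

Now suppose that $B(\bar p)>0$. By (i), $L(p)\ge B(p)>0$. The sets $P=\{i:z_i(\bar p)>0\}$ and $Q=\{j:z_j(p)<0\}$ are therefore nonempty. For $i\in P$ and $j\in Q$ we have $z_j<0<z_i$ on $[p,\bar p]$. Summing the inequalities given by (ii),
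\[
L(\bar p)B(p)\ \ge\sum_{i\in P,\,j\in Q}|z_j(\bar p)|\,z_i(p)\ >\sum_{i\in P,\,j\in Q}|z_j(p)|\,z_i(\bar p)=L(p)B(\bar p)\ \ge\ B(p)B(\bar p).
\]
Dividing by $B(p)$ gives $S(\bar p)<0$.
\end{proof}

\section{Sorting and the slope condition}\label{sec:sorting}

The argument has two parts. Sorting makes every lender more patient than every borrower, so only certain pairs of bundles enter \eqref{eq:elasticity}. Conversely, each such pair occurs, with equality in \eqref{eq:elasticity}, at an equilibrium of a sorted economy.

\begin{definition}[Sorting]\label{def:sorting}
An economy is \emph{sorted} if it satisfies \eqref{eq:sorted}. It is \emph{weakly sorted} if
\[
\beta_1<\cdots<\beta_I,\qquad \pi_1\ge\cdots\ge\pi_I,\qquad f_1>0,\quad e_I>0 .
\]
\end{definition}

A sorted economy is weakly sorted, because $M$ is monotone and aggregate endowments are positive. Under HARA, the ordering of the $\pi_i$ is the likelihood-ratio ordering used in the proof of \citet{LM2026}.

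\begin{definition}[Slope condition]\label{def:slope}
A preference family satisfies the \emph{slope condition} if $\Gamma(c,\hat c)\ge0$ for all $c,\hat c\in\R^2_{++}$ with $M(\hat c)\ge M(c)$.
\end{definition}

\begin{proposition}[Lending rises relative to borrowing]\label{prop:pair}
Assume the slope condition and consider a weakly sorted economy. Suppose that endowments are positive or that the family is additive. Then
\begin{equation}\label{eq:H}
H(p)=\frac{e_j-x_j(p)}{x_i(p)-e_i}=\frac{y_j(p)-f_j}{f_i-y_i(p)}
\end{equation}
is strictly increasing on every interval on which $j$ lends and $i$ borrows.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:demand}(i), $\pi_j<p<\pi_i$ on the interval. Hence $j>i$ and $\beta_j>\beta_i$.

\emph{Step 1: interior demands.} Consider an open subinterval on which the demands $c=(x,y)$ of $i$ and $\hat c=(\hat x,\hat y)$ of $j$ are both interior. There
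\begin{equation}\label{eq:strict}
M(\hat c)=p\beta_j>p\beta_i=M(c).
\end{equation}
So $\Gamma\ge0$, and $G\ge0$ by \eqref{eq:square}. By \eqref{eq:elasticity}, $H$ is nondecreasing, and it is strictly increasing unless $e_i=f_j=0$.

Suppose that $e_i=f_j=0$, so that the family is additive, and that $H$ is constant on an open interval $J$. Then $G=0$ on $J$, and both terms on the right of \eqref{eq:square} vanish. The first gives $p^2=\eps_1k\hat k/\eps_2$. Since $H=\hat y/(px)$, this reads
\begin{equation}\label{eq:rigid}
p=H\cdot\frac{T_v(y)}{T_u(\hat x)} .
\end{equation}
The second gives $\Gamma(c,\hat c)=0$. By \eqref{eq:strict}, $\Gamma$ remains nonnegative when $\hat x$ or $y$ is changed slightly. Such a change does not affect $\eps_1$ or $\eps_2$, and $\Gamma$ is strictly increasing in
\[
\rho^2=\frac{T_v(\hat y)\,T_u(x)}{T_u(\hat x)\,T_v(y)}.
\]
Hence $\hat x$ is a local maximum point of $T_u$, and $y$ is a local maximum point of $T_v$.

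It follows that every $p\in J$ is a local maximum point of the continuous functions $T_u(x_j(p))$ and $T_v(y_i(p))$. A function with this property is constant, since its set of minimizers on any compact subinterval is nonempty, closed and relatively open. The right side of \eqref{eq:rigid} is then constant on $J$, which is absurd. So $H$ is strictly increasing in this case too.

\emph{Step 2: corners.} Since $y_j>0$ and $x_i>0$, the only possible corners are $x_j=0$ and $y_i=0$.

If $x_j(p)=0$, the numerator of the first fraction in \eqref{eq:H} is maximal at $p$. Its denominator is strictly decreasing by Lemma~\ref{lem:demand}(ii). So $H$ is strictly smaller at all lower prices in the interval.

If $y_i(p)=0$, the denominator of the second fraction is maximal at $p$, and its numerator is strictly increasing. So $H$ is strictly larger at all higher prices in the interval.

Now take $p_0<p_3$ in the interval. Let $p_1$ be the largest price in $[p_0,p_3]$ with $x_j=0$, or $p_0$ if there is none. Let $p_2$ be the smallest price in $[p_1,p_3]$ with $y_i=0$, or $p_3$ if there is none. Step~1 applies on $(p_1,p_2)$, and $H$ is continuous. Therefore
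\[
H(p_0)\le H(p_1)\le H(p_2)\le H(p_3),
\]
and each inequality is strict if its two prices differ. Hence $H(p_0)<H(p_3)$.
\end{proof}

\begin{theorem}[When sorting implies uniqueness]\label{thm:main}
For a preference family as in Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The slope condition holds.
\item Every weakly sorted economy with positive endowments has exactly one equilibrium price.
\item Every sorted economy with positive endowments and two types has exactly one equilibrium price.
\item Every sorted economy with positive endowments and unit masses has exactly one equilibrium price.
\end{enumerate}
If \textup{(a)} holds, then in the economies of \textup{(b)} excess demand is positive below the equilibrium price and negative above it. If in addition the family is additive, uniqueness and this sign pattern hold in all weakly sorted economies. If \textup{(a)} fails, some economies as in \textup{(c)} and in \textup{(d)} have at least three equilibrium prices.
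\end{theorem}

\begin{proof}
Assume (a). Take a weakly sorted economy, with positive endowments unless the family is additive. We apply Lemma~\ref{lem:crossing} to $z_i=n_i(x_i-e_i)$. At a common zero, type $1$ does not borrow and type $I$ does not lend. Thus $\pi_1\le p\le\pi_I\le\pi_1$, and there is at most one common zero. Hypothesis (i) follows from Lemma~\ref{lem:demand}(i), and hypothesis (ii) is Proposition~\ref{prop:pair}. By Lemma~\ref{lem:demand}, $Z$ has a zero. This proves (b), the sign pattern and the statement on additive families. Clearly (b) implies (c) and (d).

Now assume that (a) fails. Take $c=(x,y)$ and $\hat c=(\hat x,\hat y)$ with $\Gamma(c,\hat c)<0$ and $M(\hat c)\ge M(c)$. After a small increase of $\hat y$ we may assume that $M(\hat c)>M(c)$. Put $p_0=(\eps_1k\hat k/\eps_2)^{1/2}$, so that $G(p_0;c,\hat c)<0$ by \eqref{eq:square}. Define two types by
\begin{align*}
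\beta_1&=M(c)/p_0, & (e_1,f_1)&=(0,\ p_0x+y), & n_1&=1/x,\\
\beta_2&=M(\hat c)/p_0, & (e_2,f_2)&=(\hat x+\hat y/p_0,\ 0), & n_2&=p_0/\hat y .
\end{align*}
This economy is sorted. At $p_0$ the types demand $c$ and $\hat c$, and total borrowing and total lending both equal one. By the equality case of \eqref{eq:elasticity}, the ratio of lending to borrowing has a negative derivative at $p_0$. Hence there are $p_-<p_0<p_+$ with
\begin{equation}\label{eq:wrong}
Z(p_-)<0<Z(p_+).
\end{equation}

By continuity of demand, \eqref{eq:wrong} survives if we add a small $\delta>0$ to all four endowments. The result is an economy as in (c). Next, replace the masses by nearby rationals and multiply them by a common denominator. Split each type into types of unit mass, with the same endowment and with distinct patience factors close to the original one. This preserves \eqref{eq:wrong} and gives an economy as in (d).

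In both economies $Z$ is positive for small $p$ and negative for large $p$. By \eqref{eq:wrong} it has at least three zeros.
\end{proof}

\begin{corollary}[Homothetic and HARA preferences]\label{cor:hara}
The slope condition holds whenever $K$ is a nondecreasing function of $M$. In particular, it holds for every preference family with
\[
M(x,y)=\phi\Bigl(\frac{y+h_2}{x+h_1}\Bigr),\qquad \phi'>0,\quad h_1,h_2\ge0 .
\]
\end{corollary}

\begin{proof}
If $K$ is nondecreasing in $M$, then $M(\hat c)\ge M(c)$ gives $\rho\ge1$, and so $\Gamma>0$. In the displayed case, $K=(y+h_2)/(x+h_1)=\phi^{-1}(M)$.
\end{proof}

\begin{remark}[Relation with the HARA theorem]\label{rem:hara}
Homothetic preferences correspond to $h_1=h_2=0$. The HARA utilities of \citet{LM2026} form the additive case $\phi(s)=s^\gamma$, $h_1=h_2=h$, so Theorem~\ref{thm:main} contains their uniqueness theorem. Their proof uses the solution of the first-order conditions, which can have a negative component when $h>0$. Step~2 of Proposition~\ref{prop:pair} shows that uniqueness persists when the nonnegativity constraints bind.
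\end{remark}

\subsection{Additive utility beyond HARA}

Throughout this subsection the family is additive. The expression \eqref{eq:Gamma} is increasing in $\rho$, $\eps_1$ and $\eps_2$, and
\begin{equation}\label{eq:factor}
\Gamma=(1+\rho)\Bigl(\rho-1+\frac2\gamma\Bigr)\qquad\text{when }\eps_1=\eps_2=\frac1\gamma .
\end{equation}
For $\eta\in\R$ put $\omega_u=T_u\cdot(u')^\eta$ and $\omega_v=T_v\cdot(v')^\eta$. Then
\begin{equation}\label{eq:Komega}
K(x,y)=M(x,y)^\eta\,\frac{\omega_v(y)}{\omega_u(x)} .
\end{equation}
If $u'(z)=(z+h)^{-1/\eta}$, then $\omega_u$ is constant. So $\osc\log\omega_u=\sup\log\omega_u-\inf\log\omega_u$ measures a distance from HARA.

\begin{proposition}[The admissible distance from HARA]\label{prop:distortion}
Let $\gamma>2$ and $C=2\log\frac{\gamma}{\gamma-2}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $R_u,R_v\le\gamma$ everywhere. If $\osc\log\omega_u+\osc\log\omega_v\le C$ for some $\eta\ge0$, then the slope condition holds.
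\item Suppose that $R_u,R_v\ge\gamma$ everywhere. If the slope condition holds, there is $\eta>0$ with $\osc\log\omega_u\le C$ and $\osc\log\omega_v\le C$. Moreover, $z^{1/\eta}u'(z)$ and $z^{1/\eta}v'(z)$ are bounded away from $0$ and $\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $M(\hat c)\ge M(c)$, then \eqref{eq:Komega} gives $\rho\ge e^{-C/2}=1-2/\gamma$. Since $\eps_1,\eps_2\ge1/\gamma$, \eqref{eq:factor} gives $\Gamma\ge0$.

(ii) The function $z^\gamma u'(z)$ is nonincreasing, so $u'$ maps $(0,\infty)$ onto itself. The same holds for $v'$. Define $g_u,g_v:\R\to\R$ by
\[
g_u(s)=\log T_u(x)\ \text{ where }u'(x)=e^{-s},\qquad g_v(t)=\log T_v(y)\ \text{ where }v'(y)=e^{-t}.
\]
In these coordinates $\log M=t-s$ and $\log K=g_v(t)-g_u(s)$.

Since $\eps_1,\eps_2\le1/\gamma$, the slope condition and \eqref{eq:factor} give $\rho\ge e^{-C/2}$ for any two bundles with the same value of $M$. Applying this in both orders,
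\begin{equation}\label{eq:quasi}
\bigl|[g_v(t+d)-g_v(t)]-[g_u(s+d)-g_u(s)]\bigr|\le C\qquad(s,t,d\in\R).
\end{equation}
So $\psi=g_v-g_v(0)$ satisfies $|\psi(t+d)-\psi(t)-\psi(d)|\le2C$ for all $t,d$. By the theorem of \citet{Hyers1941}, a function with this property is within $2C$ of an additive function. That additive function is bounded on $[0,1]$ because $\psi$ is continuous, and hence it has the form $d\mapsto\eta d$.

Average \eqref{eq:quasi} over $t=0,d,\dots,(n-1)d$ and let $n\to\infty$. This gives $|g_u(s+d)-g_u(s)-\eta d|\le C$. Averaging \eqref{eq:quasi} over $s$ in the same way then gives the same bound for $g_v$. Since $\log\omega_u=g_u(s)-\eta s$ and $\log\omega_v=g_v(t)-\eta t$, both oscillations are at most $C$.

As $z\to0$ we have $T_u(z)\le z/\gamma\to0$ and $u'(z)\to\infty$. Since $\omega_u$ is bounded away from zero, $\eta>0$. Finally, $(u')^{-\eta}$ tends to zero at $0$ and has derivative $\eta/\omega_u$. It therefore lies between two positive multiples of $z$. The same holds for $v$.
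\end{proof}

The next application is a two-date bond economy with incomplete markets. At the second date each agent receives, in addition to $f_i$, an uninsurable income $\xi\ge0$ whose distribution is the same for all types. Then $y$ is consumption in the event $\xi=0$, and $Z(p)=0$ says that the market for the riskless bond clears.

\begin{corollary}[Uninsurable income risk]\label{cor:risk}
Let $\gamma>2$, $h\ge0$, $u(z)=(z+h)^{1-\gamma}/(1-\gamma)$ and $v(y)=\E\,u(y+\xi)$, where $\xi\ge0$ and $q=\Pr(\xi=0)>0$. If
\begin{equation}\label{eq:q}
q\ge\Bigl(1-\frac2\gamma\Bigr)^{2\gamma},
\end{equation}
then every weakly sorted economy has a unique equilibrium. If $h=0$ and \eqref{eq:q} fails, then some sorted economy has at least three equilibria.
\end{corollary}

\begin{proof}
Take $\eta=1/\gamma$. Then $\omega_u$ is constant and $R_u\le\gamma$. Put $W=(y+h)/(y+h+\xi)\in(0,1]$. Differentiating under the expectation, which dominated convergence permits, we get
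\[
T_v(y)=\frac{y+h}{\gamma}\,\frac{\E W^\gamma}{\E W^{\gamma+1}},
\qquad
\gamma\,\omega_v(y)=\frac{(\E W^\gamma)^{1+1/\gamma}}{\E W^{\gamma+1}} .
\]
Since $\E W^{\gamma+1}\le\E W^\gamma$ and $\E W^\gamma\ge q$, we have $R_v\le\gamma$ and $\gamma\omega_v\ge q^{1/\gamma}$. Jensen's inequality gives $\gamma\omega_v\le1$. Hence $\osc\log\omega_v\le-\gamma^{-1}\log q$, which is at most $C$ under \eqref{eq:q}. Proposition~\ref{prop:distortion}(i) and Theorem~\ref{thm:main} give uniqueness.

Now let $h=0$. As $y\to\infty$ we have $W\to1$, so $\gamma\omega_v\to1$. As $y\to0$, $W$ tends to the indicator of $\{\xi=0\}$, so $\gamma\omega_v\to q^{1/\gamma}$ and $R_v\to\gamma$. Given $y$ and $\hat y$, choose $x$ and $\hat x$ so that $M(c)=M(\hat c)=1$. Let $y\to\infty$ and $\hat y\to0$. Then $\eps_1=1/\gamma$, $\eps_2\to1/\gamma$, and $\rho\to q^{1/(2\gamma)}$ by \eqref{eq:Komega}. If \eqref{eq:q} fails, the limit of $\Gamma$ is negative by \eqref{eq:factor}, and Theorem~\ref{thm:main} applies.
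\end{proof}

\begin{remark}[Size of the threshold]
The bound in \eqref{eq:q} does not depend on the size of the risk. It equals $1/729$ at $\gamma=3$ and $1/256$ at $\gamma=4$. It is always below $e^{-4}\approx0.0183$, its limit as $\gamma\to\infty$. So a two percent chance of the worst outcome suffices at every curvature $\gamma>2$. Taking $h=0$ and $q$ just below the threshold shows that the constant $C$ in Proposition~\ref{prop:distortion}(i) cannot be increased.
\end{remark}

\begin{corollary}[DARA is not enough]\label{cor:dara}
Let $v=u$. Suppose that $R_u$ has limits $R_0$ at zero and $R_\infty$ at infinity, with $0<R_\infty<R_0<\infty$. Then all sorted economies have a unique equilibrium if and only if $R_u\le2$ everywhere.
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:main}. If $R_u\le2$, then $\eps_1+\eps_2\ge1$ and the slope condition holds.

Conversely, assume the slope condition. The ratio $\log u'(z)/\log z$ tends to $-R_0$ at zero and to $-R_\infty$ at infinity, so $u'$ maps onto $(0,\infty)$. Fix $z>0$. For $d>0$ define $z_\pm$ by $u'(z_\pm)=e^{\mp d}u'(z)$, and put $c=(z,z_+)$ and $\hat c=(z_-,z)$. Then
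\[
M(c)=M(\hat c)=e^d,\qquad \eps_1=\eps_2=\frac1{R_u(z)},\qquad \rho^2=\frac{T_u(z)^2}{T_u(z_-)\,T_u(z_+)} .
\]
As $d\to\infty$, $d^{-1}\log T_u(z_+)\to1/R_\infty$ and $d^{-1}\log T_u(z_-)\to-1/R_0$. The sum of these limits is positive, so $\rho\to0$. In the limit, $\Gamma\ge0$ becomes $2/R_u(z)\ge1$.
\end{proof}

For example, let $u'(z)=z^{-\gamma_1}+z^{-\gamma_2}$ with $0<\gamma_1<\gamma_2$. Then $R_u$ decreases from $\gamma_2$ to $\gamma_1$, so $u$ is DARA. Sorting guarantees uniqueness if and only if $\gamma_2\le2$, however close the two exponents are.

\subsection{A numerical illustration}

Let $u(z)=v(z)=\log z-z^{-8}/8$, so that $u'(z)=z^{-1}+z^{-9}$ and $T_u(z)=z(z^8+1)/(z^8+9)$. Consider the sorted economy
\begin{align*}
n_1&=1, & (e_1,f_1)&=(0,7), & \beta_1&=\frac{u'(1)}{5u'(2)}\approx0.797,\\
n_2&=5, & (e_2,f_2)&=(1,0), & \beta_2&=\frac{u'(4/5)}{5u'(1)}\approx0.870 .
\end{align*}
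At $p=5$ the demands are $c=(1,2)$ and $\hat c=(4/5,1)$, and both markets clear. Here $\eps_1=\eps_2=1/5$, $k\approx9.698$ and $\hat k\approx1.963$. Thus $\rho\approx0.450$, whereas the slope condition requires $\rho\ge3/5$. Moreover,
\[
G(5;c,\hat c)\approx1-\tfrac45\,(0.660+0.718)\approx-0.102 .
\]
Lending falls relative to borrowing as the price rises through $5$. This equilibrium is unstable, and there is at least one more on each side of it.

\section{More than two dates}\label{sec:dates}

Let there be dates $t=0,\dots,N$, with a market for each. Type $i$ has mass $n_i$, endowments $e_{it}>0$ and utility $\sum_t\beta_i^t\,u(x_{it})$ on $\R^{N+1}_+$, where $u$ is as in Section~\ref{sec:model}. We call the economy \emph{weakly sorted} if $\beta_1<\dots<\beta_I$ and, for every $t<N$, the autarky gross interest rate
\[
\pi_{it}=\frac{u'(e_{it})}{\beta_i\,u'(e_{i,t+1})}
\]
is nonincreasing in $i$. For $N=1$ this is Definition~\ref{def:sorting}. For CRRA utility it holds whenever the endowments of more patient types grow weakly more slowly.

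\begin{theorem}[Two types and any finite horizon]\label{thm:dates}
The additive family with $v=u$ satisfies the slope condition if and only if, for every $N\ge1$, every weakly sorted two-type economy with positive endowments has exactly one equilibrium, up to the scale of prices.
\end{theorem}

\begin{proof}
Necessity of the slope condition follows from the case $N=1$ and Theorem~\ref{thm:main}. For sufficiency we use welfare weights, as in \citet{Negishi1960}. Write $T=T_u$.

For $\lambda>0$, let $(x_{1t},x_{2t})\ge0$ maximize $n_1\beta_1^tu(x_{1t})+\lambda n_2\beta_2^tu(x_{2t})$ subject to the resource constraint at date $t$. Put
\[
p_t=\max\{\beta_1^tu'(x_{1t}),\ \lambda\beta_2^tu'(x_{2t})\},
\qquad
z_t=n_1p_t(x_{1t}-e_{1t})=-n_2p_t(x_{2t}-e_{2t}).
\]
These are continuous functions of $\lambda$. Scale prices so that the budget multiplier of type $1$ equals one. By the Kuhn--Tucker conditions, the equilibria are then exactly the prices and allocations above at the zeros of $\sum_tz_t$.

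The function $z_t$ has the sign of $\lambda_t-\lambda$, where $\lambda_t=\beta_1^tu'(e_{1t})/(\beta_2^tu'(e_{2t}))$. Hence $\sum_t z_t$ has a zero, the $z_t$ have at most one common zero, and hypothesis (i) of Lemma~\ref{lem:crossing} holds. It remains to check hypothesis (ii).

Consider an interval on which $z_t<0<z_s$, so that $\lambda_t<\lambda_s$. Weak sorting gives $\lambda_\tau/\lambda_{\tau+1}=\pi_{1\tau}/\pi_{2\tau}\ge1$ for all $\tau<N$. Therefore $s<t$.

At each date $\tau$, the allocation is interior on an open interval of values of $\lambda$. Below that interval $x_{2\tau}=0$, and above it $x_{1\tau}=0$. We may ignore the finitely many endpoints. Let a dot denote $d/d\log\lambda$ and put $\mu_\tau=\dot p_\tau/p_\tau$. At an interior allocation, the first-order conditions and the resource constraint give
\[
\dot x_{1\tau}=-\mu_\tau T(x_{1\tau}),\qquad
\dot x_{2\tau}=(1-\mu_\tau)T(x_{2\tau}),\qquad
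\mu_\tau=\frac{n_2T(x_{2\tau})}{n_1T(x_{1\tau})+n_2T(x_{2\tau})}.
\]
At a corner, consumption is constant, with $\mu_\tau=0$ if $x_{2\tau}=0$ and $\mu_\tau=1$ if $x_{1\tau}=0$. Since $x_{1s}>e_{1s}$ and $x_{2t}>e_{2t}$, we have $\mu_s<1$ and $\mu_t>0$. In all cases,
\begin{equation}\label{eq:dates}
\frac{d\log(-z_t/z_s)}{d\log\lambda}
=1-\mu_s\Bigl(1-\frac{T(x_{1s})}{x_{1s}-e_{1s}}\Bigr)-(1-\mu_t)\Bigl(1-\frac{T(x_{2t})}{x_{2t}-e_{2t}}\Bigr).
\end{equation}
The right side is at least $\mu_t-\mu_s$, so it is positive if $\mu_s=0$ or $\mu_t=1$.

Otherwise both dates are interior. Put
\[
c=(x_{1s},x_{1t}),\qquad \hat c=(x_{2s},x_{2t}),\qquad P=\frac{n_1T(x_{1t})}{n_2T(x_{2s})}.
\]
Then $\mu_s=k/(P+k)$ and $1-\mu_t=P/(P+\hat k)$. Because endowments are positive, the right side of \eqref{eq:dates} is strictly greater than $G(P;c,\hat c)$. Also,
\[
M(\hat c)=\beta_2^{\,t-s}\,p_s/p_t>\beta_1^{\,t-s}\,p_s/p_t=M(c).
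\]
The slope condition and \eqref{eq:square} give $G(P;c,\hat c)\ge0$. So $-z_t/z_s$ is strictly increasing, and Lemma~\ref{lem:crossing} completes the proof.
\end{proof}

The slope condition thus suffices with two dates and any number of types, and with two types and any number of dates. It does not suffice in the next case, even for CRRA utility.

\begin{proposition}[Three types and three dates]\label{prop:three}
For every CRRA utility with $\gamma>2$ there is a weakly sorted economy with three dates, three types of unit mass and positive endowments that has at least three equilibria. In this economy endowment growth is strictly decreasing in patience at each date.
\end{proposition}

\begin{proof}
Index both types and dates by $-1,0,1$. This only rescales each utility function. For $\beta>1$, $\kappa>0$ and $0<\delta<1$, let
\[
\beta_i=\beta^{\,i},\qquad e_{it}=\kappa_t\,\delta^{(i+t)^2},\qquad \kappa_{\pm1}=1,\quad\kappa_0=\kappa .
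\]
The growth factor $e_{i,t+1}/e_{it}=(\kappa_{t+1}/\kappa_t)\,\delta^{2(i+t)+1}$ is strictly decreasing in $i$, so the economy is weakly sorted.

The economy is invariant under $(i,t)\mapsto(-i,-t)$. At prices $(1,p,1)$ the two outer dates therefore have equal excess demands. By Walras' law, these prices form an equilibrium whenever the middle market clears.

Put $r=p^{1-1/\gamma}$, $\theta=1/(\gamma-1)<1$ and $s=\beta^{1/\gamma}+\beta^{-1/\gamma}$. The expenditure of type $i$ at date $t$ is proportional to $\beta^{it/\gamma}p_t^{1-1/\gamma}$. So types $\pm1$ spend the share $r/(r+s)$ of their wealth at the middle date, and type $0$ spends the share $r/(r+2)$. As $\delta\to0$, type $i$ owns only the good of date $-i$, and the value of excess demand at the middle date tends to
\[
\frac{2r}{r+s}-\frac{2\kappa p}{r+2}=\frac{2p}{r+2}\bigl(\Phi(r)-\kappa\bigr),
\qquad \Phi(r)=r^{-\theta}\,\frac{r+2}{r+s}.
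\]
We have $\Phi(0+)=\infty$ and $\Phi(\infty)=0$. At $r_0=\sqrt{2s}$ the elasticity of $\Phi$ equals
\[
-\theta+\frac{\sqrt s-\sqrt2}{\sqrt s+\sqrt2},
\]
which is positive for large $\beta$. Fix such a $\beta$ and put $\kappa=\Phi(r_0)$. Then $\Phi-\kappa$ takes the signs $+,-,+,-$ at four increasing values of $r$. For small $\delta>0$, excess demand at the middle date has the same signs there, so it has at least three zeros.
\end{proof}

The symmetry reduces this economy to an unsorted two-good CRRA economy, a setting in which multiplicity for $\gamma>2$ is known \citep{CMPV2005,TW2017}.

\section{Economic interpretation of the slope condition}\label{sec:econ}

At an interior bundle, an agent spends the fraction $m=p/(p+K)$ of additional wealth on the first good. For a borrower $i$ and a lender $j$, \eqref{eq:G} becomes
\[
G=(m_i-m_j)+(1-m_i)\,\eps_1+m_j\,\eps_2 .
\]
A higher interest rate moves wealth from the borrower to the lender, and the first term is the effect of that transfer. The other two terms are substitution effects per unit of trade. They are weakest when trades are largest, that is, when each agent owns only the good that it sells. Sorting does not exclude such endowments.

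What sorting does guarantee is that the lender is the more patient agent. Under HARA or homothetic preferences, this gives the lender the lower marginal propensity to consume today, and the transfer is stabilizing. Under other preferences the propensity also depends on wealth, and sorting does not rank wealth. A patient lender may then have the higher propensity. The slope condition says that substitution covers this gap at every price and at all wealth levels.

This also explains the role of identical endowments in \citet{GW2018}. There a lender consumes less today and more tomorrow than a borrower, and DARA then gives $\rho\ge1$. Sorted endowments do not rank the two bundles in this way.

\section{Concluding remarks}\label{sec:conclusion}

Among smooth two-good preferences with normal goods that differ only by a patience factor, the slope condition is necessary and sufficient for uniqueness in all sorted economies with positive endowments. The CRRA theorem of \citet{GW2018} and the HARA theorem of \citet{LM2026} are cases in which the income effect alone has the right sign.

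Necessity refers to the whole class of sorted economies. A particular economy may have a unique equilibrium although its preferences violate the condition. We have not characterized uniqueness when patience or wealth is confined to a given range. We also leave open which stronger ordering of endowments would restore uniqueness at high curvature when there are at least three types and three dates.

\begin{thebibliography}{99}

\bibitem[Cao and Wang(2026)]{CaoWang2026}
Z.~Cao and S.~Wang. Hilbert elasticity. arXiv:2612.40982, 2026.

\bibitem[Codenotti et~al.(2005)]{CMPV2005}
B.~Codenotti, B.~McCune, S.~Penumatcha and K.~Varadarajan. Market equilibrium for CES exchange economies: existence, multiplicity, and computation. In \emph{FSTTCS 2005}, Lecture Notes in Computer Science, pages 505--516. Springer, 2005.

\bibitem[Geanakoplos and Walsh(2018)]{GW2018}
J.~Geanakoplos and K.~J. Walsh. Uniqueness and stability of equilibrium in economies with two goods. \emph{Journal of Economic Theory}, 174:261--272, 2018.

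\bibitem[Gim\'enez(2022)]{Gimenez2022}
E.~L. Gim\'enez. Offer curves and uniqueness of competitive equilibrium. \emph{Journal of Mathematical Economics}, 98, 2022.

\bibitem[Hyers(1941)]{Hyers1941}
D.~H. Hyers. On the stability of the linear functional equation. \emph{Proceedings of the National Academy of Sciences}, 27:222--224, 1941.

\bibitem[Lerner(1944)]{Lerner1944}
A.~P. Lerner. \emph{The Economics of Control}. Macmillan, 1944.

\bibitem[Loi and Matta(2022)]{LM2022}
A.~Loi and S.~Matta. Risk aversion and uniqueness of equilibrium in economies with two goods and arbitrary endowments. \emph{The B.E. Journal of Theoretical Economics}, 2022. doi:10.1515/bejte-2021-0150.

\bibitem[Loi and Matta(2024)]{LM2024}
A.~Loi and S.~Matta. Endowments, patience types, and uniqueness in two-good HARA utility economies, 2024. Preprint version: arXiv:2308.09347.

\bibitem[Loi and Matta(2026)]{LM2026}
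A.~Loi and S.~Matta. Sorting and global uniqueness in two-good HARA economies with many patience types. arXiv:2606.11377, 2026.

\bibitem[Negishi(1960)]{Negishi1960}
T.~Negishi. Welfare economics and existence of an equilibrium for a competitive economy. \emph{Metroeconomica}, 12:92--97, 1960.

\bibitem[Quah and Strulovici(2012)]{QS2012}
J.~K.-H. Quah and B.~Strulovici. Aggregating the single crossing property. \emph{Econometrica}, 80:2333--2348, 2012.

\bibitem[Toda and Walsh(2017)]{TW2017}
A.~A. Toda and K.~J. Walsh. Edgeworth box economies with multiple equilibria. \emph{Economic Theory Bulletin}, 5:65--80, 2017.

\bibitem[Toda and Walsh(2024)]{TW2024}
A.~A. Toda and K.~J. Walsh. Recent advances on uniqueness of competitive equilibrium. \emph{Journal of Mathematical Economics}, 2024. arXiv:2402.00998.

\bibitem[Won(2023)]{Won2023}
D.~C. Won. A new approach to the uniqueness of equilibrium with CRRA preferences. \emph{Journal of Economic Theory}, 208:105607, 2023.

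\end{thebibliography}

\end{document}
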